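# Causal identifiability of singular manipulations under hidden confounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

A singular manipulation of a Chain Event Graph forces one edge on each path, so the variable being forced may depend on the history. We ask when the probability of an event under such a manipulation is identifiable if the idle system is a Bayesian Network with hidden variables. We assume finite observed state spaces, hidden variables with any finite numbers of states, positive probabilities, and no constraint on the network beyond its graph. We then give a necessary and sufficient condition: certain signed counts of paths must vanish. The condition cannot be read from the variables that the manipulation sets and consults. It follows from a more general theorem, which decides identifiability under the same assumptions for sequential and stochastic manipulations, for manipulations which react to natural values, and for their contrasts. When a singular manipulation and an event are given by a layered diagram, checking the condition is coNP-complete, but takes polynomial time if the confounded components have bounded size.

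*Keywords:* Bayesian Network, causal identifiability, Chain Event Graph, hedge, hidden variable, singular manipulation

## 1. Introduction

This paper concerns manipulations that decide as they go which variable to force. A clinic may impose one treatment if a patient's tests agree, and otherwise leave that treatment to the doctor and impose a later one. Such rules arise naturally on the Chain Event Graph (CEG) [16, 18]. Thwaites [17] calls them *singular manipulations*, and gives Back Door and Front Door conditions which suffice to identify their effects. He notes that even on a Bayesian Network (BN) they form a much larger class than the *Do* and functional manipulations. We ask exactly which members of this class have identifiable effects when the BN has hidden variables.

For *Do* manipulations the answer is known [7, 12, 20], and it is the same for the probability of a single configuration as for the whole distribution [1]. There are also criteria for conditional plans [19], complete criteria for policies and soft interventions [2, 15], and criteria for regimes which use the natural value of a treatment [10, 11]. These see a rule through the variables that it sets and reads. Example 2 gives two rules which set and read the same variables, only one of which has an identifiable effect.

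Alternatively, one can split an effect into a sum of counterfactual probabilities and apply [3, 13] to each. But a sum can be identifiable when its terms are not; the effect of a binary treatment on the treated is a known instance [14]. Polynomial programming [4] bounds such a sum for a given observed distribution, but does not give a structural criterion.

We show that the sums which occur are identifiable only when they are linear combinations of products of Tian's identifiable factors (Theorem 1). For singular manipulations this gives an explicit criterion and formula (Theorem 2), and we determine the cost of checking it (Theorem 3). The proof uses the parameters of Evans and Richardson [6], and adapts Evans's perturbation of the uniform distribution [5]. He used it to find the dimension of the observed model. We use it to show that the parameters which the data do not determine can be varied freely while the others are held fixed.

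Section 2 defines the models and manipulations. Section 3 contains the general theorem, and Section 4 treats singular manipulations. Section 5 discusses what remains open. The theorems are proved in the appendix.

## 2. Definitions and notation

Let $G$ be a directed acyclic graph on observed variables $X_1,\dots,X_n$, numbered in a topological order, and on hidden variables which have no parents. Put $V=\{1,\dots,n\}$. Each $X_j$ has a fixed finite state space $\mathbb X_j$ with at least two elements, one of which is labelled $0$. We write $pa(j)$ for the observed parents of $j$, and $\bar S=S\cup pa(S)$.

**Definition 1. (Model)** A *model* makes the hidden variables independent, each with any finite number of states. It gives each $X_j$ a strictly positive conditional distribution $K_j(v_j\mid v_{pa(j)})$, which also depends on the hidden parents of $j$. With $\mathrm E$ denoting expectation over the hidden variables, put
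$$Q_S(v)=\mathrm E\prod_{j\in S}K_j(v_j\mid v_{pa(j)}),\qquad S\subseteq V .$$
The *idle distribution* is $\pi=Q_V$. A function of the model is *identifiable* if it has the same value in any two models with the same idle distribution.

So $Q_S(v)$ is the probability of $v_S$ when all the other observed variables are forced, and it depends only on $v_{\bar S}$. We write $p(v_A\,\|\,v_i)$ for the probability of $v_A$ under *Do* $X_i=v_i$.

### 2.1. Manipulations of the observed tree

The vertices of the observed event tree are the histories $(v_1,\dots,v_{i-1})$. Its root-to-leaf paths are the configurations $v$, and an event is any set of such paths.

**Definition 2. (Singular manipulation)** A *singular manipulation* consists of a set $W$ of non-leaf vertices, met at most once by each path, and one *forced edge* out of each $w\in W$. At $w$ the forced edge is taken with probability 1, whatever the hidden variables. Elsewhere the $K_j$ act as before.

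In [17] every path meets $W$ exactly once. It costs nothing here to let some paths escape.

Let $\Lambda_0$ be the event that the path avoids $W$, and let $\Lambda_i$ be the event that it uses a forced edge for $X_i$. Given an effect event $\Lambda_y$, let $f_i$ be the indicator of $\Lambda_i\cap\Lambda_y$. The manipulated probability of $\Lambda_y$ is
$$\hat\pi(\Lambda_y)=\pi(\Lambda_0\cap\Lambda_y)+\sum_{i}\sum_v f_i(v)\,Q_{V\setminus i}(v). \tag{2.1}$$

**Example 1. Choosing which treatment to impose**

A patient takes tests $Z_1,\dots,Z_k$, may receive a treatment $X$ and later a treatment $X'$, and has outcome $Y$. All are binary, and $k\ge1$. The only arrows between observed variables are $X\to Y$ and $X'\to Y$. Each of the following pairs has a hidden parent of its own:
$$\{X,Z_1\},\quad\{X',Z_1\},\quad\{Z_1,Z_2\},\ \dots,\ \{Z_{k-1},Z_k\},\quad\{Z_k,Y\}.$$
Fix a rule $g:\{0,1\}^k\to\{0,1\}$. If $g(z)=1$ we force $X=1$ and leave $X'$ alone. Otherwise we leave $X$ alone and force $X'=1$. Every path is manipulated exactly once. We want to know for which $g$ the probability $\hat\pi(Y=1)$ is identifiable.

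### 2.2. Reachable sets

Two observed variables are *linked* if they share a hidden parent. The *districts* of $S\subseteq V$ are the connected components of $S$ under links, and $S$ is *connected* if it has exactly one district. A *sink* of $S$ is a member with no child in $S$. From Definition 1,
$$Q_S=\prod_{D\text{ a district of }S}Q_D,\qquad\qquad \sum_{v_j}Q_S(v)=Q_{S\setminus j}(v)\quad\text{if $j$ is a sink of }S. \tag{2.2}$$

**Definition 3. (Reachable set)** A set is *reachable* if it can be obtained from $V$ by repeatedly deleting a sink or passing to a district.

The next lemma is known [6, 12, 20]. The set $R$ in (b) is essentially a hedge in the sense of [12].

**Lemma 1.** *(a) If $R$ is reachable then $Q_R$ is identifiable.*

*(b) A connected set $D$ is unreachable if and only if there is a connected $R\supsetneq D$ whose sinks all lie in $D$. This can be tested in polynomial time.*

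*Proof.* (a) Deleting a sink is covered by (2.2). Let $D$ be a district of $R=\{j_1<\dots<j_s\}$, and put $R_l=\{j_1,\dots,j_l\}$. Each $Q_{R_l}$ is a margin of $Q_R$, and $Q_{R_l}=Q_{R_l\cap D}\,Q_{R_l\setminus D}$. Hence $Q_D=\prod_{l:\,j_l\in D}Q_{R_l}/Q_{R_{l-1}}$.

(b) Suppose such an $R$ exists. Any step applied to a superset of $R$ which keeps $D$ also keeps $R$, so $D$ is never reached. For the converse and the test, start from $V$, and keep deleting sinks outside $D$ and passing to the district containing $D$. This ends either at $D$ or at such an $R$. □

## 3. An identifiability theorem for linear queries

We first treat a class of questions which is closed under subtraction, so that identifiable parts can be removed one at a time.

**Definition 4. (Linear query)** A *linear query* is a linear combination, with known coefficients, of quantities
$$\mathrm E\prod_{j\in S}K_j(x_j\mid p_j).$$
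Here $S\subseteq V$, and the values $x_j$ and parent configurations $p_j$ need not agree with one another.

Expression (2.1) is a linear query. More generally, suppose that at each step a natural value $v_j$ is drawn from $K_j$, and a known rule $\sigma_j$ then chooses the value $a_j$ passed to the children of $j$. The rule may be random, and may use $v_j$ and all earlier natural and chosen values. The probability of $(v,a)$ is
$$\prod_j\sigma_j(a_j\mid v_1,\dots,v_j,a_1,\dots,a_{j-1})\ \cdot\ \mathrm E\prod_jK_j(v_j\mid a_{pa(j)}).$$
So the probability of any event under such a manipulation is a linear query, as is any contrast between such probabilities.

### 3.1. Components of a query

Let $u_j$ be the uniform kernel for $X_j$. Let $T_j$ be the vector space of arrays $t(x\mid p)$ with $\sum_x t(x\mid p)=0$ for every $p$. Put $T_S=\bigotimes_{j\in S}T_j$, and define the *moments*
$$m_S=\mathrm E\bigotimes_{j\in S}(K_j-u_j)\ \in T_S .$$
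Different districts of $S$ share no hidden parent, so $m_S$ is the tensor product of the $m_D$ over the districts $D$ of $S$. Substituting $K_j=u_j+(K_j-u_j)$ puts any linear query into the form
$$\Phi=\sum_{S\subseteq V}\langle F_S,m_S\rangle, \tag{3.1}$$
where $F_S$ is a known linear functional on $T_S$. We call $F_S$ the *component* of $\Phi$ at $S$.

For example, let $e_{S,v}$ be the functional taking $\bigotimes_j t_j$ to $\prod_{j\in S}t_j(v_j\mid v_{pa(j)})$. Then
$$Q_S(v)=\langle e_{S,v},m_S\rangle+\sum_{R\subsetneq S}\Big(\prod_{j\in S\setminus R}|\mathbb X_j|^{-1}\Big)\langle e_{R,v},m_R\rangle. \tag{3.2}$$

Let $N_S$ be the set of configurations of $\bar S$ in which no sink of $S$ has the value $0$. If the districts $D_1,\dots,D_r$ of $S$ are all reachable, consider the products
$$Q_{D_1}(v^1)\cdots Q_{D_r}(v^r),\qquad v^l\in N_{D_l}. \tag{3.3}$$
For $S=\emptyset$ the product is 1. Each product is a linear query, and is identifiable by Lemma 1. Its components vanish except at subsets of $S$, and its component at $S$ is $e_{D_1,v^1}\otimes\dots\otimes e_{D_r,v^r}$. Let $U_S$ be the span of these functionals. If $S$ has an unreachable district, put $U_S=\{0\}$.

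### 3.2. The theorem

**Theorem 1. (Linear query theorem)** *For the models of Definition 1, a linear query is identifiable if and only if it is a linear combination of products (3.3). The following procedure decides this. Visit the subsets $S$ of $V$ in order of decreasing size.*

1. *If the current component $F_S$ is not in $U_S$, stop. The query is not identifiable.*
2. *Otherwise subtract from the query a combination of the products (3.3) for $S$ whose component at $S$ is $F_S$.*

*If the procedure never stops at step 1, the combinations subtracted add up to the query.*

The procedure uses only linear algebra, although in spaces of exponential dimension. It applies to the given state spaces. This matters, because an effect can be identifiable for a binary treatment but not for a ternary one [14].

There is a simpler test for manipulations which, at each history, either leave the next variable alone or draw it from a specified distribution. Their effects are linear combinations of the $Q_S(v)$. If a sink $j$ of $S$ has $v_j=0$, then (2.2) lets us replace $Q_S(v)$ by $Q_{S\setminus j}(v)-\sum_{v_j\ne0}Q_S(v)$. Repeating this gives the form
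$$\sum_{S}\ \sum_{v\in N_S}\varphi_S(v)\,Q_S(v). \tag{3.4}$$

**Corollary 1.** *The query (3.4) is identifiable if and only if $\varphi_S\equiv0$ for every $S$ which has an unreachable district.*

## 4. A complete criterion for singular manipulations

For $A\subseteq V\setminus i$, let $An_i(A)$ consist of $A$ and its observed ancestors in the graph with $i$ deleted. By (2.2), $p(v_A\,\|\,v_i)$ is a margin of $Q_{An_i(A)}$.

**Definition 5. (Hedged pair)** The pair $(i,A)$ is *hedged* if $An_i(A)$ has an unreachable district.

These are exactly the pairs for which the distribution $p(v_A\,\|\,v_i)$ is not identifiable [7, 12].

**Definition 6. (Interaction)** For $A\subseteq V\setminus i$, the *interaction* of the manipulation and the effect at $(i,A)$ is
$$f_{i,A}(v_A,v_i)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\,f_i(v_B,v_i,0),$$
where the final $0$ sets every variable outside $B\cup\{i\}$ to $0$.

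An interaction is a signed count of paths which use a forced edge for $X_i$ and lie in $\Lambda_y$. It vanishes if any coordinate of $v_A$ is $0$, and Möbius inversion gives $f_i=\sum_Af_{i,A}$. With binary variables, the interactions are the coefficients of $f_i$ as a multilinear polynomial in the variables other than $X_i$.

**Theorem 2. (Singular manipulation theorem)** *For the models of Definition 1, any singular manipulation and any event $\Lambda_y$, the following are equivalent.*

*(a) $\hat\pi(\Lambda_y)$ is identifiable.*

*(b) $f_{i,A}\equiv0$ for every hedged pair $(i,A)$.*

*(c) For each $i$, the manipulation which retains only the forced edges for $X_i$ has an identifiable effect on $\Lambda_y$.*

*When they hold,*
$$\hat\pi(\Lambda_y)=\pi(\Lambda_0\cap\Lambda_y)+\sum_{(i,A)\text{ not hedged}}\ \sum_{v_A,v_i}f_{i,A}(v_A,v_i)\,p(v_A\,\|\,v_i), \tag{4.1}$$
*and every term on the right is identified by Lemma 1.*

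Part (c) says that the unidentifiable contributions of different forced variables never cancel. Those of different histories at which the same variable is forced can cancel, and (b) says exactly when they do.

**Example 2. Using the singular manipulation theorem**

We return to Example 1, and first find the hedged pairs $(X,A)$.

- Suppose $A$ contains $Y$ and all the tests. Then $An_X(A)=V\setminus X$. This set is connected, and is unreachable by Lemma 1(b) with $R=V$.
- Every set not containing $Y$ is reachable, since after $Y$ is deleted every variable is a sink.
- Suppose $A$ contains $Y$, and $Z_l$ is the last test it omits. The district of $Y$ in $An_X(A)$ is $\{Z_{l+1},\dots,Z_k,Y\}$. It is reached by deleting $Z_l$ and passing to a district.

So $(X,A)$ is hedged exactly when $A$ contains $Y$ and all the tests, and the same holds for $X'$. We have $f_X=g(z)\,x\,y$ and $f_{X'}=(1-g(z))\,x'y$. By Theorem 2, $\hat\pi(Y=1)$ is identifiable if and only if
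$$\sum_{z\in\{0,1\}^k}(-1)^{z_1+\dots+z_k}\,g(z)=0. \tag{4.2}$$
That is, among the test results which lead us to force $X$, as many must have an even number of positives as have an odd number.

Take $k=3$. The rule "force $X$ if a majority of the tests are positive" fails (4.2). The rule "force $X$ if the tests all agree" satisfies it. Both rules set the same variables, and both depend on every test.

The agreement rule, a standard example of a Boolean function of low degree [8], is
$$g=1-z_1-z_2-z_3+z_1z_2+z_1z_3+z_2z_3 .$$
For a proper subset $B$ of the tests, Pearl's Back Door theorem [9] gives
$$q(B):=p(Z_B=\mathbf 1,Y=1\,\|\,X=1)=\sum_{x'}\pi(Z_B=\mathbf 1,x')\,\pi(Y=1\mid X=1,x',Z_B=\mathbf 1).$$
Define $q'(B)$ by exchanging the two treatments. Then (4.1) becomes
$$\hat\pi(Y=1)=q(\emptyset)+\sum_{1\le|B|\le2}(-1)^{|B|}\,\big[q(B)-q'(B)\big].$$

### 4.1. Checking the condition

The event tree has exponential size, so we describe the manipulation and the effect by a smaller graph with the shape of a CEG.

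A *diagram* has levels $1,\dots,n+1$, with a single root at level 1. Each vertex at level $j\le n$ has one edge to level $j+1$ for each value of $X_j$. Some vertices, met at most once by each path, are marked as belonging to $W$ and have a forced edge. Some final vertices are marked as belonging to $\Lambda_y$. Merging two histories in a diagram says only that the manipulation and the effect treat their futures alike. It places no constraint on the model.

**Theorem 3.** *Given $G$ and a diagram, deciding whether $\hat\pi(\Lambda_y)$ is identifiable is coNP-complete. It remains so with binary variables, a single forced variable, and at most three vertices on each level. The problem can be solved in time $2^d$ times a polynomial in the input size, where $d$ is the size of the largest district of $V$ containing a forced variable.*

For a *Do* manipulation and an effect $Y=y$ the same question takes polynomial time [7, 12]. Hardness was known when the idle model has context-specific independences [21]. Here the idle model is an ordinary BN, and the hardness comes from the rule.

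## 5. Discussion

Theorems 1 and 2 settle identifiability when the asymmetry of a problem lies in the manipulation and the effect event. They do not settle the problem for general CEGs posed at the end of [17]. If the idle model has further stage constraints, or if the hidden variables have prescribed numbers of states, our formulae remain valid but our conditions may cease to be necessary.

Theorem 1 extends directly to experimental data. Suppose the data are the complete arrays $Q_{R_1},\dots,Q_{R_s}$, and call a set reachable if it can be obtained from one of $R_1,\dots,R_s$. The proof then goes through unchanged.

Two questions seem worth pursuing. One is to find an explicit criterion like Theorem 2(b) for ratios of linear queries, such as effects conditional on an event. The other is to choose the best rule among those whose effects are identifiable. Condition (4.2) shows that changing the decision at a single history can move a rule into or out of this class.

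## Appendix A.

We need three lemmas. The first says that, near the uniform model, the moments of connected sets satisfy no equations.

**Lemma 2.** *The set of families $(m_D)_{D\text{ connected}}$ arising from models contains a neighbourhood of $0$ in $\prod_DT_D$.*

*Proof.* For each connected $D$, choose a basis of $T_D$ consisting of pure tensors. Index all these basis elements by $\alpha$, and write them as $b_\alpha=\bigotimes_{j\in D(\alpha)}b_{\alpha,j}$. For each $\alpha$, choose a rooted spanning tree of links on $D(\alpha)$.

Give each edge of each tree its own independent uniform random sign, stored as a coordinate of a hidden parent shared by the two ends. Let $s_{\alpha,j}$ be the product of the signs on the edges at $j$ in the tree for $\alpha$, an empty product being 1. For real parameters $t_\alpha$, set
$$K_j=u_j+\sum_{\alpha:\,j\in D(\alpha)}c_{\alpha,j}\,s_{\alpha,j}\,b_{\alpha,j},\qquad 
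c_{\alpha,j}=\begin{cases}t_\alpha\,\varepsilon^{1-|D(\alpha)|}&\text{if $j$ is the root for }\alpha,\\ \varepsilon&\text{otherwise.}\end{cases}$$
For a small fixed $\varepsilon>0$ and all sufficiently small $t$, these are positive kernels, so they define a model.

Expand $m_S$ by choosing an index $\alpha(j)$ for each $j\in S$, and let $J_\alpha=\{j:\alpha(j)=\alpha\}$. The product of the signs has mean zero unless, for every $\alpha$, each edge of its tree has both ends or neither in $J_\alpha$. As the tree is connected, this means that $J_\alpha$ is empty or equals $D(\alpha)$. So $m_S$ is the sum of $\bigotimes_\alpha t_\alpha b_\alpha$ over all families of indices whose sets $D(\alpha)$ partition $S$. In particular, for connected $D$,
$$m_D=\sum_{\alpha:\,D(\alpha)=D}t_\alpha b_\alpha+(\text{terms of degree at least 2 in }t).$$
The map $t\mapsto(m_D)$ sends $0$ to $0$ and has invertible derivative there. The inverse function theorem completes the proof. □

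**Lemma 3.** *(a) For every $S$, the functionals $e_{S,v}$ with $v\in N_S$ are linearly independent.*

*(b) The idle distribution is a function of the numbers $Q_D(v)$, where $D$ is connected and reachable and $v\in N_D$.*

*Proof.* (a) Fix $w\in N_S$. For $j\in S$, let $w_j'=0$ if $j$ is a sink of $S$, and otherwise let $w'_j$ be any value different from $w_j$. Define $t_j\in T_j$ by
$$t_j(x\mid p)=1[p=w_{pa(j)}]\,\big(1[x=w_j]-1[x=w'_j]\big).$$
Let $v\in N_S$, and suppose that $\prod_jt_j(v_j\mid v_{pa(j)})\ne0$. Then $v$ agrees with $w$ on $pa(S)$, which contains every non-sink of $S$. At a sink we have $v_j\in\{w_j,0\}$ and $v_j\neq0$. So $v=w$, and the product is 1. These tensors therefore form a dual system to the $e_{S,v}$.

(b) We show by induction on $|R|$ that the numbers determine $Q_R$ for every reachable $R$. If $R$ is not connected, use the product in (2.2). If $R$ is connected, use a second induction on the number of sinks with value $0$, together with the identity $Q_R(v)=Q_{R\setminus j}(v)-\sum_{v_j\neq0}Q_R(v)$ for such a sink $j$. Finally take $R=V$. □

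**Lemma 4.** *Let the query (3.1) be identifiable, and suppose that $F_{S'}=0$ for all $S'\supsetneq S$. Then $F_S\in U_S$.*

*Proof.* For each connected $D$, choose a basis $\{e_{D,\beta}\}$ of the dual of $T_D$. If $D$ is reachable, choose it to contain the $e_{D,v}$ with $v\in N_D$, as Lemma 3(a) permits, and call these basis elements *visible*. All other basis elements are *invisible*. Define
$$y_{D,\beta}=\begin{cases}Q_D(v)&\text{if }e_{D,\beta}=e_{D,v}\text{ is visible},\\ \langle e_{D,\beta},m_D\rangle&\text{otherwise.}\end{cases}$$

The *support* of a monomial, in the coordinates of the $m_D$ or in the $y_{D,\beta}$, is the union of the sets $D$ indexing its factors. By (3.2), $y_{D,\beta}$ equals $\langle e_{D,\beta},m_D\rangle$ plus a polynomial in the moments, all of whose monomials have support strictly inside $D$. Induction on $|D|$ inverts these relations:
$$\langle e_{D,\beta},m_D\rangle=y_{D,\beta}+\rho_{D,\beta}(y), \tag{A.1}$$
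where every monomial of the polynomial $\rho_{D,\beta}$ has support strictly inside $D$.

So $m\mapsto y$ is a polynomial bijection with a polynomial inverse. By Lemma 2, the values of $y$ arising from models contain an open box, and by (3.1) and (A.1), $\Phi$ is a polynomial in $y$.

Two points of the box with the same visible coordinates come from models with the same idle distribution, by Lemma 3(b). As $\Phi$ is identifiable, it has the same value at both. Hence the polynomial contains no invisible coordinate.

Now collect its monomials with support exactly $S$. The term $\langle F_{S'},m_{S'}\rangle$ produces only monomials with support contained in $S'$. By the hypothesis, only $S'=S$ can contribute. Let $D_1,\dots,D_r$ be the districts of $S$, and write
$$F_S=\sum_{\beta_1,\dots,\beta_r}c_{\beta_1\dots\beta_r}\;e_{D_1,\beta_1}\otimes\dots\otimes e_{D_r,\beta_r}.$$
Substitute (A.1) into $\langle F_S,m_{D_1}\otimes\dots\otimes m_{D_r}\rangle$. The districts are disjoint, so any monomial which uses some $\rho_{D_l,\beta_l}$ misses an element of $D_l$. The part of $\Phi$ with support $S$ is therefore
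$$\sum_{\beta_1,\dots,\beta_r}c_{\beta_1\dots\beta_r}\;y_{D_1,\beta_1}\cdots y_{D_r,\beta_r}.$$
These monomials are distinct, so a coefficient can be non-zero only if all its indices are visible. This says that $F_S\in U_S$. □

**Proof of Theorem 1:**

The products (3.3) are identifiable, so the current query is identifiable exactly when the original one is. Step 2 makes the component at $S$ zero, and otherwise changes only components at proper subsets of $S$. So when $S$ is visited, all components at larger sets are zero.

If the procedure stops at step 1, the query is not identifiable, by Lemma 4. If it never does, all components end as zero. The query is then the sum of the combinations subtracted, and so is identifiable. □

**Proof of Corollary 1:**

If every district of $S$ is reachable, then $Q_S$ is identifiable by (2.2) and Lemma 1. Subtract all such terms from (3.4). If none remain, the query is identifiable.

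Otherwise choose $S$ maximal among the remaining sets with $\varphi_S\not\equiv0$. By (3.2), the remaining query has no components at proper supersets of $S$, and its component at $S$ is $\sum_{v\in N_S}\varphi_S(v)\,e_{S,v}$. This is non-zero by Lemma 3(a), whereas $U_S=\{0\}$. By Lemma 4 the query is not identifiable. □

**Proof of Theorem 2:**

Substituting $f_i=\sum_Af_{i,A}$ into (2.1) gives
$$\hat\pi(\Lambda_y)=\pi(\Lambda_0\cap\Lambda_y)+\sum_{i,A}\ \sum_{v_A,v_i}f_{i,A}(v_A,v_i)\,p(v_A\,\|\,v_i). \tag{A.2}$$
The terms for pairs which are not hedged are identifiable by (2.2) and Lemma 1. So (b) implies (a) and (4.1).

Suppose (a) holds. Then the sum of the hedged terms in (A.2) is identifiable. Let $(i,A)$ be hedged, and put $S=An_i(A)$. The only observed parent of $S$ which can lie outside $S$ is $i$. If there were no such parent, $S$ could be reached from $V$ by deleting the other variables in reverse order, and its districts would be reachable. Hence $\bar S=S\cup\{i\}$, and in particular $S$ determines $i$.

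The hedged terms therefore add up to $\sum_S\sum_{v_{\bar S}}\varphi_S(v)\,Q_S(v)$. Here $S$ runs over the sets $An_i(A)$ of hedged pairs, and
$$\varphi_S=\sum_{A:\ An_i(A)=S}f_{i,A}$$
for the one $i$ determined by $S$. Every sink of $An_i(A)$ belongs to $A$, and $f_{i,A}$ vanishes when a coordinate in $A$ is $0$. So $\varphi_S$ is supported on $N_S$, and Corollary 1 gives $\varphi_S\equiv0$.

Suppose some summand of $\varphi_S$ is non-zero, and choose one for which $A$ is minimal. Take $v$ with $f_{i,A}(v_A,v_i)\ne0$ and with all coordinates outside $A\cup\{i\}$ equal to $0$. Every other summand $f_{i,A'}$ vanishes at $v$: by minimality if $A'\subsetneq A$, and because of a zero coordinate if $A'\not\subseteq A$. So $\varphi_S(v)\ne0$, a contradiction. This proves (b).

Finally, retaining only the forced edges for $X_i$ leaves $f_i$ unchanged and makes every other $f_j$ zero. Applying the equivalence of (a) and (b) to each such manipulation shows that (b) and (c) are equivalent. □

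**Proof of Theorem 3:**

*Membership of coNP.* Fix $i$. Let $M_j(x)$ be the 0–1 matrix of the edges labelled $x$ from level $j$ to level $j+1$, except that in $M_i(x)$ we keep only forced edges. Let $\ell$ be the indicator column of the final vertices in $\Lambda_y$. Then $f_i(v)=M_1(v_1)\cdots M_n(v_n)\,\ell$. Consequently
$$f_{i,A}(v_A,v_i)=L_1\cdots L_n\,\ell,\qquad 
L_j=\begin{cases}M_i(v_i)&j=i,\\ M_j(v_j)-M_j(0)&j\in A,\\ M_j(0)&\text{otherwise.}\end{cases} \tag{A.3}$$
By Theorem 2, non-identifiability has a certificate $(i,A,v_A,v_i)$. It is checked in polynomial time using (A.3) and Lemma 1(b).

*The algorithm.* For each forced variable $i$, let $\Delta$ be the district of $V$ containing it. For any other district $\Delta'$ of $V$, the set $An_i(A)\cap\Delta'$ is closed under taking parents in $\Delta'$. It is therefore obtained from $\Delta'$ by deleting sinks, and its districts are reachable. So $(i,A)$ is hedged exactly when
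$$J(A)=An_i(A)\cap\Delta=\bigcup_{a\in A}\big(An_i(\{a\})\cap\Delta\big)$$
has an unreachable district.

We test all the interactions at once by summing their squares, a standard device for weighted automata. For each level $j$ and each $J\subseteq\Delta$, form the sum of the row vectors $(L_1\otimes L_1)\cdots(L_j\otimes L_j)$. The sum is over all choices of $A\cap\{1,\dots,j\}$ whose union in the last display is $J$, all non-zero values of the chosen variables, and all $v_i$ if $i\le j$.

The sums for level $j$ follow from those for level $j-1$ in $2^{|\Delta|}$ times polynomially many operations, on integers with polynomially many bits. At level $n$, multiply by $\ell\otimes\ell$, and add over those $J$ which have an unreachable district. The result is the sum of the squares of all the hedged interactions for $i$. Condition (b) of Theorem 2 holds exactly when this is zero for every $i$.

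*Hardness.* Take a 3-CNF formula with $k$ Boolean variables and $c\ge1$ clauses. Introduce binary observed variables in the order
$$C_1,\dots,C_c,\quad I_1,P_1,P_1',\ \dots,\ I_k,P_k,P_k',\quad X,\ Y .$$
Draw $X\to Y$. Draw $C_a\to P_l$ if clause $a$ contains the $l$th Boolean variable, and $C_a\to P_l'$ if it contains its negation. Give each consecutive pair in the sequence $X,C_1,\dots,C_c,Y$ a hidden parent of its own. Let the effect be $Y=1$, and let the manipulation force $X$ to equal
$$g=\prod_{l=1}^k\big(I_lP_l+(1-I_l)P_l'\big).$$
A diagram needs at most three vertices on each level. It records whether some factor of $g$ has already vanished and, if none has, what is still required of the current factor.

The district of $X$ is $\Delta=\{X,C_1,\dots,C_c,Y\}$, and the only arrow inside it is $X\to Y$. As in Example 2, the only unreachable connected subset of $\Delta\setminus X$ is $\Delta\setminus X$ itself. So $(X,A)$ is hedged exactly when $Y\in A$ and every $C_a$ belongs to $An_X(A)$.

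The indicator $f_X$ equals $yg$ when $x=1$, and $y(1-g)$ when $x=0$. So its non-zero interactions are at $\{Y\}$, which is not hedged, and at the sets consisting of $Y$ and the variables of a monomial of $g$. A monomial of $g$ takes one of $P_l'$, $I_lP_l$ and $I_lP_l'$ for each $l$, and every such choice has coefficient $\pm1$.

Each monomial therefore contains exactly one of $P_l$ and $P_l'$ for each $l$, and so encodes a truth assignment. Every assignment occurs. The corresponding pair is hedged exactly when the assignment satisfies every clause. By Theorem 2, the effect is identifiable if and only if the formula is unsatisfiable. □

## References

[1] Y. Chen, A. Darwiche, On the granularity of causal effect identifiability, arXiv preprint, 2025.

[2] J. D. Correa, E. Bareinboim, General transportability of soft interventions: completeness results, Advances in Neural Information Processing Systems 33, 2020.

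[3] J. D. Correa, S. Lee, E. Bareinboim, Nested counterfactual identification from arbitrary surrogate experiments, Advances in Neural Information Processing Systems 34, 2021.

[4] G. Duarte, N. Finkelstein, D. Knox, J. Mummolo, I. Shpitser, An automated approach to causal inference in discrete settings, Journal of the American Statistical Association 119 (2024) 1778–1793.

[5] R. J. Evans, Margins of discrete Bayesian networks, Annals of Statistics 46 (2018) 2623–2656.

[6] R. J. Evans, T. S. Richardson, Smooth, identifiable supermodels of discrete DAG models with latent variables, Bernoulli 25 (2019) 848–876.

[7] Y. Huang, M. Valtorta, Identifiability in causal Bayesian networks: a sound and complete algorithm, Proceedings of AAAI, 2006, 1149–1154.

[8] N. Nisan, M. Szegedy, On the degree of Boolean functions as real polynomials, Computational Complexity 4 (1994) 301–313.

[9] J. Pearl, Causality: Models, Reasoning, and Inference, second edition, Cambridge University Press, 2009.

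[10] T. S. Richardson, J. M. Robins, Single World Intervention Graphs (SWIGs), Working Paper 128, Center for Statistics and the Social Sciences, University of Washington, 2013.

[11] N. Sani, J. Lee, I. Shpitser, Identification and estimation of causal effects defined by shift interventions, Proceedings of UAI, 2020.

[12] I. Shpitser, J. Pearl, Identification of joint interventional distributions in recursive semi-Markovian causal models, Proceedings of AAAI, 2006, 1219–1226.

[13] I. Shpitser, J. Pearl, Complete identification methods for the causal hierarchy, Journal of Machine Learning Research 9 (2008) 1941–1979.

[14] I. Shpitser, J. Pearl, Effects of treatment on the treated: identification and generalization, Proceedings of UAI, 2009.

[15] I. Shpitser, E. Sherman, Identification of personalized effects associated with causal pathways, Proceedings of UAI, 2018.

[16] J. Q. Smith, P. E. Anderson, Conditional independence and chain event graphs, Artificial Intelligence 172 (2008) 42–68.

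[17] P. Thwaites, Causal identifiability via Chain Event Graphs, preprint, April 2011; published in Artificial Intelligence 195 (2013) 291–315.

[18] P. Thwaites, J. Q. Smith, E. Riccomagno, Causal analysis with Chain Event Graphs, Artificial Intelligence 174 (2010) 889–909.

[19] J. Tian, Identifying dynamic sequential plans, Proceedings of UAI, 2008.

[20] J. Tian, J. Pearl, A general identification condition for causal effects, Proceedings of AAAI, 2002, 567–573.

[21] S. Tikka, A. Hyttinen, J. Karvanen, Identifying causal effects via context-specific independence relations, Advances in Neural Information Processing Systems 32, 2019.
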